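# Weak but correlated signals in high-dimensional regression: a counterexample, and a short proof of a corrected selection theorem

Claude

*Autonomous unpublished manuscript*

SUMMARY. Li, Hong, Ahmed and Li state that covariance-insured screening consistently selects the weak signals that are partially correlated with strong ones. We show that this theorem is false as stated, so that no proof at full strength exists. Under its hypotheses the probability of correct selection can tend to zero, for any estimator. We then give a short proof of a corrected theorem. It uses graph neighborhoods in place of connected components and adds two conditions, one on the dimension and one on the smallest weak signal. Examples show that neither condition can be relaxed, in general, by more than a constant factor. The proof rests on the observation that the original assumptions already force the relevant neighborhoods to have size $O(\sqrt n)$.

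KEY WORDS: covariance thresholding, Fano's inequality, neighborhood regression, selection consistency, weak signals.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(\mathbf x,y)$, where

$$y=\mathbf x^{\mathrm T}\boldsymbol\beta^*+\varepsilon. \tag{1}$$

The vector $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ is centered and sub-Gaussian, with a fixed variance proxy $\sigma_x^2$, covariance matrix $\boldsymbol\Sigma$ and precision matrix $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. The error $\varepsilon$ has mean zero and variance $\sigma^2>0$, and we take it to be independent of the whole vector $\mathbf x$. Fewer than $n$ coefficients are nonzero, and $p$, $\boldsymbol\Sigma$ and $\boldsymbol\beta^*$ may vary with $n$.

The Lasso (Tibshirani, 1996) generally misses coefficients below the level $\sqrt{\log p/n}$. Li et al. (2019) proposed to look for such coefficients among the variables that are partially correlated with strong signals, and called them weak but correlated (WBC). Their main result, Theorem 3.1, asserts exact recovery of the WBC set. Our references to their numbering follow the manuscript dated May 14, 2018.

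That assertion is false, because its hypotheses put no lower bound on the weak coefficients. The need for such a bound in support recovery is well known (Wainwright, 2009; Wang et al., 2010), and our counterexample adapts the usual Fano argument. We also show that adding a lower bound does not by itself repair the theorem. Our positive result is therefore a corrected theorem, not the original one. We know of no earlier correction.

The correction regresses $y$ on a variable and its neighbors in the graph of $\boldsymbol\Omega$. This idea is not ours. The closest work is the Markov neighborhood regression of Liang et al. (2020), who use Gaussian designs and regression sets of size $o(\sqrt n)$ that also contain every true signal. Xiong et al. (2026) allow signals to remain outside the regression set. Cho and Fryzlewicz (2012) choose conditioning sets by thresholding sample correlations. He et al. (2018) prove consistency of a blockwise screening rule, under a signal condition that makes all signals strong in the present sense.

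What we add is that the assumptions of Li et al. bound each relevant degree by both $O(n^\xi)$ and $O(n^{1-\xi})$, hence by $O(\sqrt n)$. This is the dimension up to which least squares with omitted variables needs no bias correction to attain its usual rate; see Chang et al. (2023). The proof then reduces to one scalar concentration inequality and union bounds. It needs no convergence rate for precision matrix estimators and no lemma of Li et al.

Section 2 describes the selection rules, Section 3 states the results, and Section 4 presents the counterexamples. Section 5 discusses the scope of the correction. The proofs are in the Appendix.

## 2 Methods

### 2.1 Notation

Let $\mathbf X$ and $\mathbf y$ be the design matrix and the response vector, and let $E_n$ denote the sample average. Put $\hat{\boldsymbol\Sigma}=E_n\mathbf x\mathbf x^{\mathrm T}$ and $\hat{\mathbf c}=E_n\mathbf xy$. A subscript $\mathcal A\subset\{1,\dots,p\}$ indicates a subvector or a principal submatrix, whose entries keep their original labels. We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf e_j$ for the $j$th coordinate vector. Singular matrices are inverted in the Moore–Penrose sense.

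The graph $\mathcal G$ joins $j\ne k$ when $\Omega_{jk}\neq0$. Let $\mathcal C_{[j]}$ be the connected component of $j$, and let $\mathcal N_j$ consist of $j$ and its neighbors. For a threshold $\alpha$, define $\tilde\Sigma^\alpha_{jk}=\hat\Sigma_{jk}1(|\hat\Sigma_{jk}|\ge\alpha)$, as in Bickel and Levina (2008). The graph $\hat{\mathcal G}$ of $\tilde{\boldsymbol\Sigma}^\alpha$ gives $\hat{\mathcal C}_{[j]}$ and $\hat{\mathcal N}_j$ in the same way.

### 2.2 Strong and weak signals

For a fixed $c>0$, the strong signals and their remaining neighbors are

$$\mathcal S_1=\Big\{j:|\beta_j^*|>c\sqrt{\log p/n}\Big\},\qquad \mathcal M=\Big(\bigcup_{k\in\mathcal S_1}\mathcal N_k\Big)\setminus\mathcal S_1.$$

The target is $\mathcal S_{\rm WBC}=\{j\in\mathcal M:\beta^*_j\ne0\}$. We set

$$m=|\mathcal M|,\qquad b_n=\min_{j\in\mathcal S_{\rm WBC}}|\beta_j^*|,\qquad \tau^2=\operatorname{var}(y),$$

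with $b_n=\infty$ if the target is empty.

### 2.3 Selection rules

Each rule takes an estimate $\hat{\mathcal S}_1$ of $\mathcal S_1$ and deterministic thresholds $\alpha,\nu_n>0$, which may depend on $n$. It returns as $\hat{\mathcal S}_{\rm WBC}$ the candidates whose scores are at least $\nu_n$ in absolute value.

Li et al. use two different scores. For both, the candidates are $\big(\bigcup_{k\in\hat{\mathcal S}_1}\hat{\mathcal C}_{[k]}\big)\setminus\hat{\mathcal S}_1$.

**Rule I** (their equation (7)). The score of $j$ is $\sum_{k\in\hat{\mathcal S}_1}(\tilde{\boldsymbol\Sigma}^\alpha)^{-1}_{jk}\hat c_k$.

**Rule II** (their Section 2.4 and their proof). The score of $j$ is $\sum_{k\in\hat{\mathcal C}_{[j]}}(\tilde{\boldsymbol\Sigma}^\alpha)^{-1}_{jk}\hat c_k$.

The corrected rule works with neighborhoods.

**Rule III.** The candidates are $\big(\bigcup_{k\in\hat{\mathcal S}_1}\hat{\mathcal N}_k\big)\setminus\hat{\mathcal S}_1$. The score of $j$ is its coefficient in the least squares regression of $y$ on $\mathbf x_{\hat{\mathcal N}_j}$, namely

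$$\sum_{k\in\hat{\mathcal N}_j}\big(\hat{\boldsymbol\Sigma}_{\hat{\mathcal N}_j}\big)^{-1}_{jk}\,\hat c_k. \tag{2}$$

## 3 Asymptotic properties

We list the hypotheses of Li et al.'s theorem under their original labels. All constants are positive and independent of $n$.

(A1) $E\varepsilon^4\le\kappa_0\sigma^4$.

(A2) $\log p=O(n^\omega)$ for some $\omega\in(0,1)$.

(A3) The eigenvalues of $\boldsymbol\Sigma$ lie in $(\kappa_1,\kappa_2)$.

(A6) Each component of $\mathcal G$ that meets $\mathcal S_1$ has at most $Bn^\xi$ vertices, where $\xi\in(0,1)$.

(A7) With $\rho_n=n^{(\xi-1)/2}$, we have $|\Sigma_{jk}|\ge C\rho_n$ on the edges of $\mathcal G$, and $\Sigma_{jk}=o(\rho_n)$ uniformly over nonadjacent $j\neq k$.

(A8) $\sup_jE|X_j|^{2\zeta}<\infty$ for some $\zeta>0$.

Assumption (A8) already follows from sub-Gaussianity. The theorem of Li et al. says that these six assumptions imply

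$$\lim_{n\to\infty}P\big(\hat{\mathcal S}_{\rm WBC}=\mathcal S_{\rm WBC}\mid\hat{\mathcal S}_1=\mathcal S_1\big)=1. \tag{3}$$

**Theorem 3.1.** *For each $\xi\in(0,1)$ there is a sequence of Gaussian models satisfying (A1)–(A3) and (A6)–(A8) in which the Lasso selects $\mathcal S_1$ with probability tending to one, while the limit in (3) is $0$ for Rules I and II and all threshold sequences. Moreover, for any estimator of $\mathcal S_{\rm WBC}$, there is such a sequence of models on which the limit for that estimator is $0$.*

The corrected statement is as follows.

**Theorem 3.2.** *Assume (A1), (A3), (A6) and (A7). There are constants $c_0,K_1>0$, depending only on $\sigma_x,\kappa_1,\kappa_2,B$ and $C$, with the following property. Let $1\le t_n\le\sqrt n$, put $\delta_n=K_1\tau\sqrt{t_n/n}$, and suppose that*

(B1) $\log p\le c_0n^\xi$,

(B2) $b_n>2\delta_n$.

*Then, for all large $n$, Rule III with $\alpha=C\rho_n/2$ and $\delta_n<\nu_n\le b_n-\delta_n$ satisfies*

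$$P\big(\hat{\mathcal S}_1=\mathcal S_1,\ \hat{\mathcal S}_{\rm WBC}\ne\mathcal S_{\rm WBC}\big)\le\frac{\kappa_0}{n}+4e^{-c_0n^\xi}+8me^{-t_n}. \tag{4}$$

*In particular, (3) holds if $me^{-t_n}\to0$ and $\liminf_n P(\hat{\mathcal S}_1=\mathcal S_1)>0$.*

Since $m\le Bn^{1+\xi}$, the choice $t_n=2\log n$ always gives $me^{-t_n}\to0$. So does $t_n=2\log m$ when $m\to\infty$. For bounded $\tau$, signals of size a large multiple of $\sqrt{\log n/n}$ are thus recovered. This is far below the strong signal level when $\log p/\log n\to\infty$. The set $\hat{\mathcal S}_1$ may be computed from the same data by any method.

When the components are complete graphs, as with compound symmetric blocks, the rule analyzed by Li et al. needs no change.

**Corollary 3.3.** *If every component of $\mathcal G$ that meets $\mathcal S_1$ is a complete graph, then Theorem 3.2 also holds for Rule II.*

## 4 Counterexamples

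Let $W_1,\dots,W_p,\varepsilon$ be independent $N(0,1)$ variables, and let $X_k=W_k$ unless stated otherwise. Throughout, $n$ is large.

**Example 1** (a star). Take $p=\lceil\exp(n^{\xi/2})\rceil$, $m=\lfloor n^{\min(\xi,1-\xi)}/4\rfloor$ and $0<b\le n^{-1/2}\log n$. Put $X_k=W_k+\rho_nX_1$ for $k\in\mathcal M=\{2,\dots,m+1\}$. For $j\in\mathcal M$, let $P_j$ be the law of the data when $y=X_1+bX_j+\varepsilon$.

**Example 2** (a hidden edge). Take $p=\lceil\exp(Rn^\xi)\rceil$ with a constant $R>\max(2,c^{-2})$. For $2\le j\le p$, let $P_j$ be the law of the data when $X_j=W_j+\rho_nX_1$ and $y=X_1+\rho_nX_j+\varepsilon$.

**Example 3** (a path). Take $\xi=1/2$, $p=\lceil\exp(n^{1/4})\rceil$ and $b=n^{-1/2}\log n$. Put $X_2=W_2+\rho_nX_1$, $X_3=W_3+\rho_nX_2$ and $y=X_1+bX_2+2bX_3+\varepsilon$.

In every case $\mathcal S_1=\{1\}$. The target is $\{j\}$ under $P_j$, and it is $\{2\}$ in Example 3. Lemma 6.5 verifies the assumptions of Li et al.

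**Proposition 4.1.** *Let $\hat{\mathcal S}$ be any estimator, and let the thresholds be arbitrary.*

*(a) In Example 1, $\displaystyle\frac1m\sum_{j\in\mathcal M}P_j(\hat{\mathcal S}=\{j\})\le\frac{nb^2+\log2}{\log m}$.*

*(b) In Example 2, $\displaystyle\frac1{p-1}\sum_{j=2}^pP_j(\hat{\mathcal S}=\{j\})\le\frac{2n^\xi+\log2}{\log(p-1)}$.*

*(c) In Example 1, Rule I satisfies $P_j(\hat{\mathcal S}_1=\mathcal S_1,\ \hat{\mathcal S}_{\rm WBC}=\mathcal S_{\rm WBC})\le1/m$.*

*(d) In Example 3, Rule II satisfies $P(\hat{\mathcal S}_1=\mathcal S_1,\ \hat{\mathcal C}_{[1]}=\mathcal C_{[1]},\ \hat{\mathcal S}_{\rm WBC}=\mathcal S_{\rm WBC})\to0$.*

Each part accounts for a change made in Theorem 3.2. In Example 1, (B1) holds, yet the bound in (a) tends to $1/2$ for $b=\sqrt{\log m/(2n)}$. The order $\sqrt{\log m/n}$ in (B2) therefore cannot be lowered. In Example 2, (B2) holds with $t_n=2\log n$, yet the bound in (b) tends to $2/R<1$. The order $n^\xi$ in (B1) therefore cannot be raised.

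With $b=n^{-1/2}\log n$, Examples 1 and 3 satisfy both new conditions. By (c), Rule I still fails. By (d), Rule II fails even when it finds the correct component.

## 5 Discussion

Theorem 3.2 supports the central idea of Li et al.: searching near the strong signals lowers the detection level from $\sqrt{\log p/n}$ to $\sqrt{\log m/n}$, for bounded $\tau$ and growing $m$. Proposition 4.1 shows that the level cannot in general be lowered further.

The gap in the original proof can be located. Its bounds (20) and (21) use a threshold $\nu_n$ of order $n^{3\xi/2}$. All coefficients outside $\mathcal S_1$ tend to zero, so the sets on the left of its inclusions (22) and (23) are eventually empty. Those inclusions therefore say nothing about $\mathcal S_{\rm WBC}$.

Our result has limits. The thresholds involve population constants, and we do not analyze data-driven tuning. Theorem 3.2 allows $\tau$ to grow, but our lower bounds concern bounded $\tau$ only. Finally, Corollary 3.2 of Li et al. is deduced from (3) and also concerns weak signals with no strong neighbor. We make no claim about recovering those signals.

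## 6 Appendix

We begin with a definition and the standard facts that we use.

**Definition 6.1.** *A centered random vector $\mathbf z$ is sub-Gaussian with variance proxy $v^2$ if $E\exp(\mathbf a^{\mathrm T}\mathbf z)\le\exp(v^2\|\mathbf a\|^2/2)$ for all $\mathbf a$.*

For a scalar $Z$, Chernoff's bound then gives $P(|Z|>v\sqrt{2t})\le2e^{-t}$.

*Bernstein's inequality* (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). There is an absolute constant $K_0$ such that, for possibly dependent centered sub-Gaussian variables $U,V$ with proxies $u^2,v^2$,

$$P\big(|E_nUV-EUV|>K_0uv\sqrt{t/n}\big)\le2e^{-t},\qquad0<t\le n. \tag{5}$$

*Nets* (Vershynin, 2018, Corollary 4.2.13). The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points.

*Fano's inequality* (see Gerchinovitz et al., 2018, Proposition 4). For laws $Q,Q_1,\dots,Q_N$ and disjoint events $A_1,\dots,A_N$, where $N\ge2$,

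$$\frac1N\sum_{j=1}^NQ_j(A_j)\le\frac{\max_j\mathrm{KL}(Q_j,Q)+\log2}{\log N}. \tag{6}$$

### 6.1 The corrected theorem

Let $F=\{E_n\varepsilon^2\le2\sigma^2\}$. Chebyshev's inequality and (A1) give $P(F^c)\le\kappa_0/n$. Write $P_F(A)=P(A\cap F)$, and let sd denote the standard deviation.

**Lemma 6.2.** *Under (A3) there is $K=K(\sigma_x,\kappa_1)$ such that, for every linear form $f$ in $\mathbf x$, every linear form $h$ in $(\mathbf x,\varepsilon)$ and $0<t\le n$,*

$$P_F\Big(|E_nfh-Efh|>K\operatorname{sd}(f)\operatorname{sd}(h)\sqrt{t/n}\Big)\le4e^{-t}.$$

*Proof.* By scaling, assume $\operatorname{sd}(f)=\operatorname{sd}(h)=1$. Write $h=h_0+\theta\varepsilon$ with $h_0$ linear in $\mathbf x$, so that $\operatorname{sd}(h_0)\le1$ and $|\theta|\sigma\le1$. Then

$$E_nfh-Efh=(E_nfh_0-Efh_0)+\theta E_nf\varepsilon.$$

By (A3), both $f$ and $h_0$ have proxy $s^2=\sigma_x^2/\kappa_1$, so (5) applies to the first term. Conditionally on errors for which $F$ holds, the second term is a sum of independent sub-Gaussian variables, with total proxy $\theta^2s^2E_n\varepsilon^2/n\le2s^2/n$. Its absolute value exceeds $2s\sqrt{t/n}$ with conditional probability at most $2e^{-t}$. Take $K=K_0s^2+2s$. □

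**Lemma 6.3.** *Under (A3), (A6) and (A7), every $j\in\mathcal M$ has $|\mathcal N_j|\le D\sqrt n$, where $D=1+\kappa_2\sqrt B/C$.*

*Proof.* Let $q=|\mathcal N_j|-1$. By (A6), $q\le Bn^\xi$. By (A7) and (A3), $qC^2n^{\xi-1}\le\|\boldsymbol\Sigma\mathbf e_j\|^2\le\kappa_2^2$. Multiplying the two inequalities gives $q^2\le B\kappa_2^2n/C^2$. □

**Lemma 6.4.** *Assume (A3), (A6) and (A7), and let $\hat\beta_j$ be the score (2) computed with the true neighborhood $\mathcal N_j$. Put $K_1=\kappa_1^{-1/2}\{K+8K^2(1+7D)\}$. For all large $n$, all $j\in\mathcal M$ and $1\le t\le\sqrt n$,*

$$P_F\big(|\hat\beta_j-\beta_j^*|>K_1\tau\sqrt{t/n}\big)\le8e^{-t}.$$

*Proof.* Let $\mathcal A=\mathcal N_j$ and $d=|\mathcal A|$. Project $y$ on $\mathbf x_{\mathcal A}$ in $L^2$:

$$y=\boldsymbol\gamma^{\mathrm T}\mathbf x_{\mathcal A}+r,\qquad E\mathbf x_{\mathcal A}r=\mathbf 0,\qquad\sigma\le\operatorname{sd}(r)\le\tau.$$

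The variable $Z=(\boldsymbol\Omega\mathbf x)_j$ is linear in $\mathbf x_{\mathcal A}$, and it satisfies $EZ\mathbf x=\mathbf e_j$ and $EZ\varepsilon=0$. Hence $0=EZr=\beta_j^*-\gamma_j$.

Set $\mathbf u=\boldsymbol\Sigma_{\mathcal A}^{-1/2}\mathbf x_{\mathcal A}$ and $\bar r=r/\operatorname{sd}(r)$, so that $(\mathbf u,\bar r)$ has identity covariance. Let $\mathbf G=E_n\mathbf u\mathbf u^{\mathrm T}$ and $\mathbf g=E_n\mathbf u\bar r$, and form the $d\times(d+1)$ matrix $\boldsymbol\Delta=(\mathbf G-\mathbf I,\ \mathbf g)$.

For unit vectors $\mathbf v$ and $\mathbf w$, we have $\mathbf v^{\mathrm T}\boldsymbol\Delta\mathbf w=E_nfh-Efh$, where $f=\mathbf v^{\mathrm T}\mathbf u$ and $h=(\mathbf u^{\mathrm T},\bar r)\mathbf w$ have variance one. Moving $\mathbf v$ and $\mathbf w$ to nearest points of $1/4$-nets changes this quantity by at most $\|\boldsymbol\Delta\|/2$. Thus $\|\boldsymbol\Delta\|$ is at most twice its maximum over at most $9^{2d+1}\le e^{7d}$ pairs.

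By Lemma 6.3, $t+7d\le(1+7D)\sqrt n\le n$ for large $n$. Apply Lemma 6.2 to each pair, with $t+7d$ in place of $t$. Apply it once more, at level $t$, to $f=\mathbf a^{\mathrm T}\mathbf u$ and $h=\bar r$, where $\mathbf a=\boldsymbol\Sigma_{\mathcal A}^{-1/2}\mathbf e_j$. Outside an event of $P_F$-measure at most $8e^{-t}$,

$$\|\boldsymbol\Delta\|\le2K\sqrt{1+7D}\;n^{-1/4},\qquad|\mathbf a^{\mathrm T}\mathbf g|\le K\|\mathbf a\|\sqrt{t/n}. \tag{7}$$

For large $n$ the first bound is at most $1/2$, so $\|\mathbf G^{-1}\|\le2$. The normal equations give

$$\frac{\hat\beta_j-\beta_j^*}{\operatorname{sd}(r)}=\mathbf a^{\mathrm T}\mathbf G^{-1}\mathbf g=\mathbf a^{\mathrm T}\mathbf g-\mathbf a^{\mathrm T}(\mathbf G-\mathbf I)\mathbf G^{-1}\mathbf g.$$

The last term is at most $2\|\mathbf a\|\|\boldsymbol\Delta\|^2$ in absolute value. The result follows from (7), $\|\mathbf a\|\le\kappa_1^{-1/2}$ and $t\ge1$. □

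*Proof of Theorem 3.2.* Put $c_0=C^2/(48K^2\kappa_2^2)$. Apply Lemma 6.2 to every pair $(X_j,X_k)$ with $t=3c_0n^\xi$, which is at most $n$ for large $n$. By (B1),

$$\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le K\kappa_2\sqrt{3c_0}\,\rho_n=C\rho_n/4 \tag{8}$$

outside an event of $P_F$-measure at most $4p^2e^{-3c_0n^\xi}\le4e^{-c_0n^\xi}$. By (A7), for large $n$, (8) puts $|\hat\Sigma_{jk}|$ above $\alpha$ on edges and below $\alpha$ on nonadjacent pairs. Hence $\hat{\mathcal G}=\mathcal G$.

If also $\hat{\mathcal S}_1=\mathcal S_1$, then Rule III has candidate set $\mathcal M$ and scores $\hat\beta_j$. By Lemma 6.4, $\max_{j\in\mathcal M}|\hat\beta_j-\beta^*_j|\le\delta_n$ outside an event of $P_F$-measure at most $8me^{-t_n}$. A candidate with $\beta^*_j=0$ then has $|\hat\beta_j|\le\delta_n<\nu_n$, and any other has $|\hat\beta_j|\ge b_n-\delta_n\ge\nu_n$. So $\hat{\mathcal S}_{\rm WBC}=\mathcal S_{\rm WBC}$.

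Adding $P(F^c)$ to the two exceptional probabilities gives (4). Dividing by $P(\hat{\mathcal S}_1=\mathcal S_1)$ gives (3). □

*Proof of Corollary 3.3.* Suppose that (8) holds and $\hat{\mathcal S}_1=\mathcal S_1$. For each $j$ in a component meeting $\mathcal S_1$, we have $\hat{\mathcal C}_{[j]}=\hat{\mathcal N}_j$, and thresholding keeps every off-diagonal entry of that block. It also keeps the diagonal entries, which are at least $\kappa_1-C\rho_n/4>\alpha$ for large $n$. Rules II and III thus have the same candidates and scores. □

### 6.2 The counterexamples

**Lemma 6.5.** *Examples 1–3 satisfy (A1)–(A3) and (A6)–(A8), with constants independent of $j$. In each of them, every minimizer of $\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+n\|\boldsymbol\beta\|_1$ has support $\{1\}$, with probability tending to one uniformly in $j$.*

*Proof.* Call $l$ the parent of $k$ if $X_k=W_k+\rho_nX_l$. Then $\mathbf W=(\mathbf I-\mathbf H)\mathbf x$, where $H_{kl}=\rho_n$ for such pairs and $H_{kl}=0$ otherwise. Thus $\boldsymbol\Omega=(\mathbf I-\mathbf H)^{\mathrm T}(\mathbf I-\mathbf H)$. The norm of $\mathbf H$ is $\rho_n\sqrt m$ in Example 1 and $\rho_n$ in the others. It is at most $1/2$, so the eigenvalues of $\boldsymbol\Sigma$ lie in $[4/9,4]$. This gives (A3), and $\mathbf x$ has proxy $4$.

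No vertex has two parents, so the edges of $\mathcal G$ are exactly the parent–child pairs. This gives (A6). Covariances are at least $\rho_n$ on edges and equal $0$ or $\rho_n^2$ on nonadjacent pairs, which gives (A7) with $C=1$. Assumptions (A1), (A2) and (A8) are immediate.

Next, $E\mathbf xy=\boldsymbol\Sigma\boldsymbol\beta^*$ and $\|\boldsymbol\beta^*-\mathbf e_1\|\to0$. Apply Lemma 6.2 with $t=2\log p=o(n)$ to the $2p$ pairs $(X_k,X_1)$ and $(X_k,y)$. In probability, uniformly in $j$,

$$\hat\Sigma_{11}\to1,\qquad\hat c_1\to1,\qquad\max_{k\ne1}\big(|\hat\Sigma_{k1}|+|\hat c_k|\big)\to0.$$

Hence $\theta=(\hat c_1-1/2)/\hat\Sigma_{11}\to1/2$. With probability tending to one,

$$\theta>0,\qquad\hat c_1-\theta\hat\Sigma_{11}=\tfrac12,\qquad\max_{k\ne1}|\hat c_k-\theta\hat\Sigma_{k1}|<\tfrac12.$$

These are the optimality conditions for $\theta\mathbf e_1$. All minimizers have the same fitted values, so the strict inequality forces each of them to vanish outside $\{1\}$ and hence to equal $\theta\mathbf e_1$. □

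*Proof of Proposition 4.1.* (a) Let $Q$ be the law of the data when $b=0$. Then $\mathrm{KL}(P_j,Q)=nb^2(1+\rho_n^2)/2\le nb^2$. Apply (6) to the events $\{\hat{\mathcal S}=\{j\}\}$.

(b) Let $Q$ be the law of the data when $\mathbf x=\mathbf W$ and $y=X_1+\varepsilon$. The chain rule gives

$$\mathrm{KL}(P_j,Q)=\frac n2\big\{\rho_n^2+\rho_n^2(1+\rho_n^2)\big\}\le2n^\xi,$$

and (6) applies again.

(c) When $\hat{\mathcal S}_1=\{1\}$, the score of $k$ is $(\tilde{\boldsymbol\Sigma}^\alpha)^{-1}_{k1}\hat c_1$. The output can be $\{j\}$ only if $j$ is the unique maximizer of $|(\tilde{\boldsymbol\Sigma}^\alpha)^{-1}_{k1}|$ over $k\in\hat{\mathcal C}_{[1]}\setminus\{1\}$. As $j$ ranges over $\mathcal M$, these $m$ events are disjoint and depend only on $\mathbf X$. The law of $\mathbf X$ is invariant under permutations of the columns in $\mathcal M$, so each event has probability at most $1/m$.

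(d) Let $\mathcal A=\{1,2,3\}=\mathcal C_{[1]}$. Chebyshev's inequality gives

$$\hat{\boldsymbol\Sigma}_{\mathcal A}=\boldsymbol\Sigma_{\mathcal A}+O_P(n^{-1/2}),\qquad\hat{\mathbf c}_{\mathcal A}=\boldsymbol\Sigma_{\mathcal A}\boldsymbol\beta^*_{\mathcal A}+O_P(n^{-1/2}).$$

Here $\Sigma_{12},\Sigma_{23}\sim n^{-1/4}$ and $\Sigma_{13}=n^{-1/2}$. On the event $\hat{\mathcal C}_{[1]}=\mathcal A$, thresholding keeps at least the two largest of the three sample covariances in absolute value. Outside an event of vanishing probability these are $\hat\Sigma_{12}$ and $\hat\Sigma_{23}$, and the diagonal is kept as well.

Whether or not $\hat\Sigma_{13}$ is kept, we then have $\tilde{\boldsymbol\Sigma}^\alpha_{\mathcal A}=\boldsymbol\Sigma_{\mathcal A}+O_P(n^{-1/2})$. The scores of $2$ and $3$ are therefore $b+O_P(n^{-1/2})$ and $2b+O_P(n^{-1/2})$. Since $b\sqrt n\to\infty$, outside an event of vanishing probability any threshold that selects $2$ also selects $3$. But $\mathcal S_{\rm WBC}=\{2\}$. □

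*Proof of Theorem 3.1.* Take Example 1 with $b=n^{-1/2}$, and let $\hat{\mathcal S}_1$ be the Lasso support from Lemma 6.5. The bound in Proposition 4.1(a) is $\eta_n=(1+\log2)/\log m\to0$.

Let $\hat{\mathcal S}^\circ$ be the output of Rule I or II when it is given the set $\{1\}$ in place of $\hat{\mathcal S}_1$. Exchanging columns $2$ and $j\in\mathcal M$ carries $P_2$ to $P_j$ and exchanges these two labels in $\hat{\mathcal S}^\circ$. Hence $P_j(\hat{\mathcal S}^\circ=\{j\})$ does not depend on $j$, and so it is at most $\eta_n$. For all thresholds,

$$P_2\big(\hat{\mathcal S}_{\rm WBC}=\mathcal S_{\rm WBC}\mid\hat{\mathcal S}_1=\mathcal S_1\big)\le\frac{\eta_n}{P_2(\hat{\mathcal S}_1=\mathcal S_1)}\to0.$$

For an arbitrary estimator $\hat{\mathcal S}$, Proposition 4.1(a) supplies $j_n$ with $P_{j_n}(\hat{\mathcal S}=\{j_n\})\le\eta_n$. The same bound then holds along $P_{j_n}$. □
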